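\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\Tz}{\widetilde{\mathcal{T}}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\pic}{\widetilde{\pi}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof for Batch Policy Iteration\\ Without Great Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Batch reinforcement learning has to work with data that may leave much of the
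state-action space unvisited. Liu, Swaminathan, Agarwal and Brunskill showed that
fitted policy iteration competes with every well-covered policy once it backs up zero
from pairs of low estimated density. Their proof passes through an auxiliary MDP,
eleven lemmas and an intermediate theorem. We give a short, self-contained proof of
their bound in which no constant is larger. The main step is a self-bounding inequality
for the gap between the action values of one iterate and the state values of the next.
One exponential-moment calculation controls both the regression step and the policy
selection step. The proof needs no auxiliary MDP, policy projection, performance
difference lemma or separate policy improvement lemma, and uses neither Bernstein's nor
Hoeffding's inequality.
\end{abstract}

\section{Introduction}

How good a policy can be learned from a fixed dataset that explores only part of an
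environment? Classical bounds for approximate policy and value iteration set this
question aside by assuming \emph{concentrability}, which asks the data to cover every
distribution that any policy can reach \cite{munos,chen}. Liu et al.~\cite{liu} removed
that assumption by filtering poorly covered pairs out of the Bellman backup. Their main
theorem says that the resulting algorithm, Marginalized Behavior Supported Policy
Iteration (MBS-PI), is nearly as good as any policy that seldom meets the filter.

The change to the algorithm is small, but its analysis is long. The MDP is enlarged by
an absorbing state and action, policies are projected into a second constrained class,
and the algorithm is shown to agree with a projected version of itself. The two
optimization steps receive separate concentration arguments and separate changes of
measure. The greedy step is then analyzed twice, once to show that the new policy is
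not much worse than the old one, and once to show progress toward the comparator.

\textbf{Our contributions.} We prove Theorem~1 of \cite{liu}, including the version
with explicit constants in its appendix, by a direct argument in the original MDP. The
simplification comes from what we measure. We compare the old policy's value after an
\emph{arbitrary} action with the new policy's value, and take the largest mean of the
positive part of this gap over reachable distributions. That number is at most a
one-round error plus $\gamma$ times itself. Since the action is arbitrary, this one
inequality replaces both analyses of the greedy step. We also treat the two
optimization steps as instances of one problem, so that a single concentration argument
and a single change of measure suffice.

\section{Problem Setting}

We use the setting of \cite{liu}. The MDP is $(\Scal,\Acal,P,R,\gamma,\rho)$, with
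discount $\gamma\in(0,1)$, initial distribution $\rho$ and mean reward $\bar r(s,a)$. A
policy $\pi$ has action values $Q^\pi$ and expected return $v^\pi$ from $\rho$, and
$Q^\pi\in[0,\Vmax]$ for all $\pi$. Deterministic rewards, which are the case treated in
\cite[Lemma~7]{liu}, then satisfy $|r|\le\Vmax$ by the Bellman equation. We also allow
random rewards with $|r|\le\Vmax$.

The dataset $D$ consists of $n$ independent tuples $(s,a,r,s')\sim\mu\times R\times P$,
and $\E_D$ is the average over them. For a possibly non-stationary policy $\sigma$
started from $\rho$, let $\eta_h^\sigma$ be the law of $(s_h,a_h)$, and let
$\eta^\sigma=(1-\gamma)\sum_{h\ge0}\gamma^h\eta_h^\sigma$. We identify distributions on
$\Scal\times\Acal$ with their densities against a fixed base measure.

A policy acts on functions by $(\pi g)(s)=\E_{a\sim\pi(\cdot|s)}\,g(s,a)$. A function $w$
of the state is also viewed as a function of $(s,a)$ that ignores $a$, so $\pi w=w$.

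\section{Marginalized Behavior Supported Policy Iteration}

The algorithm of \cite{liu} is given a finite class $\Fcal$ of functions
$\Scal\times\Acal\to[0,\Vmax]$, a finite policy class $\Pi$, a threshold $b>0$ and an
estimate $\muhat$ of the density $\mu$. Its filter and its evaluation operator are
\[
\zeta(s,a)=\mathbf 1\{\muhat(s,a)\ge b\},\qquad
(\Tz^\pi f)(s,a)=\bar r(s,a)+\gamma\,\E_{s'\sim P(s,a)}\big[\pi(\zeta f)(s')\big].
\]
It starts from any $\pi_0\in\Pi$. In round $t$ it takes any $f_{t,0}\in\Fcal$ and
computes
\begin{align}
f_{t,k+1}&\in\argmin_{g\in\Fcal}\
 \E_D\big(g(s,a)-r-\gamma\,\pi_t(\zeta f_{t,k})(s')\big)^2,
 \qquad k=0,\dots,K,\label{eq:eval}\\
\pi_{t+1}&\in\argmax_{\pi\in\Pi}\ \E_D\big[(\pi F_t)(s)\big],
 \qquad\text{where }F_t=\zeta f_{t,K+1}.\label{eq:improve}
\end{align}
The concentration arguments of \cite[Lemmas~7 and~10]{liu} treat $\zeta$ as a fixed
function, and so do we: $\muhat$ is deterministic or independent of $D$.
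Appendix~\ref{app:indep} shows that the theorem is false if $\muhat$ may depend on $D$
arbitrarily.

\section{Analysis}

The four assumptions and the comparator class are those of \cite{liu}.

\begin{assumption}[Bounded densities]\label{a:dens}
$\eta_h^\sigma\le U$ for all non-stationary policies $\sigma$ and all $h\ge0$.
\end{assumption}
\begin{assumption}[Density estimation error]\label{a:tv}
The event $\|\muhat-\mu\|_{\rm TV}\le\eps_\mu$ has probability at least $1-\delta$.
\end{assumption}
\begin{assumption}[Completeness of $\Fcal$]\label{a:F}
$\min_{g\in\Fcal}\E_\mu(g-\Tz^\pi f)^2\le\eps_\Fcal$ for all $f\in\Fcal$, $\pi\in\Pi$.
\end{assumption}
\begin{assumption}[Completeness of $\Pi$]\label{a:Pi}
$\min_{\pi\in\Pi}\E_\mu\big[\max_a(\zeta f)(s,a)-\pi(\zeta f)(s)\big]\le\eps_\Pi$ for
all $f\in\Fcal$.
\end{assumption}
\begin{definition}[$\zeta$-constrained policies]
$\Pi_C^{all}$ consists of all stationary policies $\pi$, in $\Pi$ or not, with
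$\E_{\eta^\pi}[1-\zeta]\le\eps_\zeta$.
\end{definition}

Write $C=U/b$ and $\eps_n=\Vmax\sqrt{\ln(|\Fcal||\Pi|/\delta)/n}$.

\begin{theorem}[Theorem 1 of \cite{liu}]\label{thm:main}
Under Assumptions~\ref{a:dens}--\ref{a:Pi}, with probability at least $1-3\delta$, for
all $\pic\in\Pi_C^{all}$ and all $t\ge K$,
\[
v^{\pic}-v^{\pi_t}\le
\frac{C\big(47\eps_n+3\sqrt{\eps_\Fcal}+5\Vmax\eps_\mu\big)}{(1-\gamma)^3}
+\frac{2C\eps_\Pi+3\gamma^{K}\Vmax}{(1-\gamma)^2}
+\frac{\Vmax\eps_\zeta}{1-\gamma}.
\]
\end{theorem}

The explicit bound in \cite[Appendix~C.4]{liu} has $4\sqrt{419/3}>47$, $8$, $6$ and
$\gamma^{K-1}$ in place of $47$, $3$, $5$ and $\gamma^K$, and is otherwise identical. It
therefore follows from Theorem~\ref{thm:main}.\footnote{The appendix of \cite{liu} runs
the improvement step on $f_{t,K}$ instead of $f_{t,K+1}$. For that variant, apply
Theorem~\ref{thm:main} with $K-1$, which gives exactly their $\gamma^{K-1}$.}

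\medskip\noindent\textit{Proof sketch} (the complete proof is in
Appendices~\ref{app:def} and~\ref{app:proof}). Let $q_t$ and $w_t$ be the action and
state values of $\pi_t$ when rewards stop at the first filtered pair. Let $N(g)$ be the
largest mean of $g^+=\max(g,0)$ under any $\eta_h^\sigma$. The errors made in
\eqref{eq:eval} and \eqref{eq:improve} are small under $\mu$, and the filter makes them
small in $N$. The gap $A_t(s,a)=q_t(s,a)-w_{t+1}(s)$ then satisfies
\[
N(A_t)\le(\text{error of round }t)+\gamma N(A_t),\qquad
N(w^{\pic}-w_{t+1})\le N(A_t)+\gamma N(w^{\pic}-w_t),
\]
where $w^{\pic}$ is the stopped value of $\pic$. We solve the first inequality and
iterate the second. Stopping can only lower the value of $\pi_t$, and it costs $\pic$ at
most $\Vmax\eps_\zeta/(1-\gamma)$. \qed

\medskip
The table shows what takes the place of each part of the original argument.

\begin{center}\small
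\begin{tabular}{p{0.56\textwidth}p{0.35\textwidth}}
\toprule
In \cite{liu} & Here\\
\midrule
Auxiliary MDP, projection, second policy class and second algorithm
(Lemmas 1--3, 5, 6) & One stopping time (Lemma~\ref{lem:stop})\\[2pt]
Changes of measure for pairs and for state marginals (Lemmas 9, 11)
& One change of measure (Lemma~\ref{lem:N})\\[2pt]
Bernstein's inequality and a quadratic inequality for regression, then Hoeffding's
inequality for policy selection (Lemmas 7, 8, 10)
& One exponential moment, applied twice (Lemmas~\ref{lem:erm}, \ref{lem:step})\\[2pt]
Policy improvement by the performance difference lemma \cite{kakade}, then a second
analysis of the greedy step (Lemma 12, Theorem 3)
& Identities \eqref{eq:self} and \eqref{eq:progress}\\
\bottomrule
\end{tabular}
\end{center}

\section{Related Work}

The algorithm and the theorem are due to Liu et al.~\cite{liu}, whose proof is the only
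earlier one we know. Two of their ideas remain essential here. One is the inequality
$\zeta\eta_h^\sigma\le C\muhat$. The other is that the filtered operator evaluates a
truncated policy: on unfiltered pairs, our stopped values equal the values of their
projected policies. Cutting a trajectory where it leaves a known set goes back at least
to Kearns and Singh~\cite{kearns}. Kidambi et al.~\cite{kidambi} bound the cost of doing
so by a discounted hitting time, as we do in Lemma~\ref{lem:stop}.

Our error propagation descends from the maximum-norm analysis of Bertsekas and
Tsitsiklis \cite[Proposition~6.2]{bt}, which proves approximate monotonicity and then
progress toward the optimum. Identities \eqref{eq:self} and \eqref{eq:progress} rearrange
that argument so that the errors enter only once. Munos~\cite{munos} extended it to
weighted norms using products of resolvents. Scherrer et al.~\cite{scherrer} handle
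inexact greedy steps and partial evaluation with three coupled sequences, under
concentrability. Bounding errors uniformly over reachable distributions is the device of
Chen and Jiang~\cite{chen}, also used in \cite{liu}, and $N$ is a one-sided form of it.

Lemma~\ref{lem:erm} is an oracle inequality of a standard type. The direct
Cram\'er--Chernoff approach to such bounds is developed in \cite{mehta,vanerven}, and
the passage from a second moment to an exponential moment also appears in
\cite[Appendix~B]{koolen}. We claim no novelty for the lemma itself.

Later work on pessimism obtains guarantees under weaker coverage conditions or with
better horizon dependence \cite{jin,xie}; see \cite{jiangxie} for a survey. Those
results concern other algorithms and do not bound the iterates of MBS-PI.

\section{Discussion \& Conclusion}

Once the error of each optimization step is bounded, the guarantee for MBS-PI comes from
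three linear identities, \eqref{eq:inner}--\eqref{eq:progress}, each contributing one
factor of $1/(1-\gamma)$. The proof invokes Assumption~\ref{a:dens} only for trajectories
started from $\rho$, and it needs no pointwise improvement statement such as
\cite[Lemma~12]{liu}. It also allows rewards of either sign. We have not tried to
improve the order of the bound, and we do not treat the separate $Q$-iteration theorem
of \cite{liu}.

\appendix
\bigskip\noindent
Appendix~\ref{app:def} introduces the two objects used in the proof, and
Appendix~\ref{app:proof} proves Theorem~\ref{thm:main}. Appendix~\ref{app:indep} explains
the convention on $\muhat$ and is not part of the proof.

\section{Definition of stopped values and the error measure}\label{app:def}

Let $\tau=\inf\{h\ge0:\zeta(s_h,a_h)=0\}$. For a stationary policy $\pi$ and a function
$w$ of the state, put
\[
q^\pi(s,a)=\E_\pi\Big[\sum_{h<\tau}\gamma^hr_h\,\Big|\,s_0=s,\,a_0=a\Big],\qquad
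w^\pi=\pi q^\pi,\qquad
(\Gamma w)(s,a)=\gamma\,\zeta(s,a)\,\E_{s'\sim P(s,a)}w(s').
\]
Conditioning on the first transition gives the first identity below. The second restates
the definition of $\Tz^\pi$.
\begin{equation}\label{eq:bellman}
q^\pi=\zeta\bar r+\Gamma w^\pi,\qquad\qquad
\zeta\,\Tz^\pi f=\zeta\bar r+\Gamma\pi(\zeta f).
\end{equation}

\begin{lemma}\label{lem:stop}
For every stationary $\pi$, we have $|q^\pi|\le\Vmax$ and
$0\le v^\pi-\E_\rho w^\pi\le\frac{\Vmax}{1-\gamma}\,\E_{\eta^\pi}[1-\zeta]$.
\end{lemma}
\begin{proof}
By the Markov property at $\tau$,
\[
(Q^\pi-q^\pi)(s,a)=\E_\pi\big[\gamma^\tau Q^\pi(s_\tau,a_\tau)\mid s_0=s,\,a_0=a\big],
\]
where the integrand is $0$ if $\tau=\infty$. Both $Q^\pi$ and this integrand lie in
$[0,\Vmax]$, so $|q^\pi|\le\Vmax$. The integrand is also at most
$\Vmax\sum_{h\ge0}\gamma^h(1-\zeta(s_h,a_h))$. Averaging over $s_0\sim\rho$ and
$a_0\sim\pi(\cdot|s_0)$ gives the second claim.
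\end{proof}

For a bounded function $g$ on $\Scal\times\Acal$, define
\[
N(g)=\sup_{\sigma,\,h}\ \E_{\eta_h^\sigma}[g^+],
\]
with the supremum over non-stationary policies $\sigma$ and steps $h\ge0$.

\begin{lemma}\label{lem:N}
\emph{(a)} $N(g+g')\le N(g)+N(g')$, \ $N(\pi g)\le N(g)$, \ and \
$N(\Gamma w)\le\gamma N(w)$.

\noindent\emph{(b)} If $\|\muhat-\mu\|_{\rm TV}\le\eps_\mu$ and $g\le\zeta G$ with
$0\le G\le B$, then $N(g)\le C(\E_\mu G+B\eps_\mu)$.
\end{lemma}
\begin{proof}
(a) The positive part is subadditive, which gives the first inequality. For the other
two, move the positive part inside the average by Jensen's inequality. Then let $\sigma$
play $\pi$ at step $h$ for the second, and use $\zeta\le1$ and pass to step $h+1$ for
the third.

(b) Assumption~\ref{a:dens} and the definition of $\zeta$ give
$\zeta\eta_h^\sigma\le U\zeta\le C\muhat$. Since $g^+\le\zeta G$, we get
$\E_{\eta_h^\sigma}[g^+]\le C\,\E_{\muhat}G\le C(\E_\mu G+B\eps_\mu)$.
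\end{proof}

\section{Proofs for the Policy Iteration Guarantee}\label{app:proof}

\subsection{Proofs for the evaluation and improvement steps}

\begin{lemma}\label{lem:erm}
Let $\Xcal$ be a finite family of functions of one sample, each satisfying $|X|\le B$ and
$\E X^2\le B\,\E X$. With probability at least $1-\delta$, every minimizer $\widehat X$ of
$\E_DX$ over $\Xcal$ has population mean
\[
\E\widehat X\le2\min_{X\in\Xcal}\E X+\frac{9B\ln(|\Xcal|/\delta)}{n}.
\]
\end{lemma}
\begin{proof}
Let $Y\in\Xcal$ have the smallest mean. Fix $X\in\Xcal$ and put $Z=(Y-X)/(6B)$. Since
$|Z|\le1$ we have $e^Z\le1+Z+Z^2$. With $(Y-X)^2\le2Y^2+2X^2$ this gives
\[
\E e^Z\le1+\frac{\E Y-\E X}{6B}+\frac{\E Y+\E X}{18B}
\le\exp\Big(\frac{2\E Y-\E X}{9B}\Big).
\]
If $X$ is an empirical minimizer then $\E_DZ\ge0$, and by Markov's inequality this has
probability at most $(\E e^Z)^n$. For each $X$ that violates the stated bound, this
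probability is at most $\delta/|\Xcal|$. Sum over these $X$.
\end{proof}

Let $e_{t,k}=\zeta\,(f_{t,k+1}-\Tz^{\pi_t}f_{t,k})$ be the filtered regression error.

\begin{lemma}\label{lem:step}
With probability at least $1-3\delta$, for all $t$ and $k$,
\begin{align*}
N(\pm e_{t,k})&\le\alpha:=C\big(\sqrt{2\eps_\Fcal}+22\eps_n+2\Vmax\eps_\mu\big),\\
N(F_t-\pi_{t+1}F_t)&\le\beta:=C\big(2\eps_\Pi+3\eps_n+\Vmax\eps_\mu\big).
\end{align*}
\end{lemma}
\begin{proof}
Condition on $\muhat$. At a cost of $\delta$ in probability, we may assume
$\|\muhat-\mu\|_{\rm TV}\le\eps_\mu$. Each part below costs a further $\delta$.

\emph{Evaluation.} Fix $(f,\pi)\in\Fcal\times\Pi$. The target
$y=r+\gamma\,\pi(\zeta f)(s')$ and its conditional mean $m=\Tz^\pi f$ given $(s,a)$ lie in
$[-\Vmax,2\Vmax]$. Least squares minimizes, over $g\in\Fcal$, the empirical mean of
\[
X_g=(g-y)^2-(m-y)^2=(g-m)(g+m-2y).
\]
Here $\E X_g=\E_\mu(g-m)^2$, $|g-m|\le2\Vmax$ and $|g+m-2y|\le5\Vmax$, so
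Lemma~\ref{lem:erm} applies with $B=25\Vmax^2$. Use it with failure probability
$\delta/(|\Fcal||\Pi|)$ for each $(f,\pi)$. By Assumption~\ref{a:F} and
$\ln(|\Fcal|^2|\Pi|/\delta)\le2\ln(|\Fcal||\Pi|/\delta)$, every least squares solution
$g$, for every pair $(f,\pi)$, satisfies
\[
\E_\mu|g-m|\le\sqrt{2\eps_\Fcal+450\eps_n^2}\le\sqrt{2\eps_\Fcal}+22\eps_n .
\]
Take $(f,\pi,g)=(f_{t,k},\pi_t,f_{t,k+1})$ and apply Lemma~\ref{lem:N}(b) with
$G=|g-m|\le2\Vmax$.

\emph{Improvement.} Fix $f\in\Fcal$. Maximizing $\E_D[\pi(\zeta f)]$ over $\Pi$ is the
same as minimizing the empirical mean of
\[
G_\pi(s)=\max_a(\zeta f)(s,a)-\pi(\zeta f)(s)\in[0,\Vmax],
\]
so Lemma~\ref{lem:erm} applies with $B=\Vmax$. Use it with failure probability
$\delta/|\Fcal|$ for each $f$. By Assumption~\ref{a:Pi}, every selected policy $\pi$, for
every $f$, satisfies
\[
\E_\mu G_\pi\le2\eps_\Pi+\min\{9\eps_n^2/\Vmax,\ \Vmax\}\le2\eps_\Pi+3\eps_n .
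\]
Take $(f,\pi)=(f_{t,K+1},\pi_{t+1})$. Then $F_t-\pi F_t\le\zeta G_\pi$, because the left
side is always at most $G_\pi$ and equals $-\pi F_t\le0$ where $\zeta=0$. Apply
Lemma~\ref{lem:N}(b).
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:step}, and write $q_t=q^{\pi_t}$ and
$w_t=w^{\pi_t}$. We apply Lemma~\ref{lem:N}(a) to three consequences of
\eqref{eq:bellman}.

\emph{The inner loop.} Fix $t$ and let $d_k=\zeta f_{t,k}-q_t$. Subtracting the two
identities in \eqref{eq:bellman} gives
\begin{equation}\label{eq:inner}
d_{k+1}=e_{t,k}+\Gamma\pi_td_k ,
\end{equation}
so $N(\pm d_{k+1})\le\alpha+\gamma N(\pm d_k)$. By Lemma~\ref{lem:stop},
$-\Vmax\le d_0\le2\Vmax$. Hence $d:=d_{K+1}=F_t-q_t$ satisfies
\[
N(d)+N(-d)\le\Delta:=\frac{2\alpha}{1-\gamma}+3\gamma^{K+1}\Vmax .
\]

\emph{The gap bounds itself.} Let $A_t=q_t-w_{t+1}$. Then $\pi_tA_t=w_t-w_{t+1}$, so
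$q_t-q_{t+1}=\Gamma\pi_tA_t$ by \eqref{eq:bellman}. Substituting this and $q_t=F_t-d$
into $A_t=(q_t-\pi_{t+1}q_t)+\pi_{t+1}(q_t-q_{t+1})$ gives
\begin{equation}\label{eq:self}
A_t=(F_t-\pi_{t+1}F_t)+(\pi_{t+1}d-d)+\pi_{t+1}\Gamma\pi_tA_t .
\end{equation}
Thus $N(A_t)\le\beta+\Delta+\gamma N(A_t)$. Since $A_t$ is bounded,
$N(A_t)\le(\beta+\Delta)/(1-\gamma)$.

\emph{The outer loop.} For any stationary $\pic$ we have
$w^{\pic}-w_{t+1}=\pic A_t+\pic(q^{\pic}-q_t)$, so by \eqref{eq:bellman},
\begin{equation}\label{eq:progress}
w^{\pic}-w_{t+1}=\pic A_t+\pic\,\Gamma(w^{\pic}-w_t).
\end{equation}
Thus $N(w^{\pic}-w_{t+1})\le N(A_t)+\gamma N(w^{\pic}-w_t)$. Iterating from
$N(w^{\pic}-w_0)\le2\Vmax$ yields
\[
\E_\rho[w^{\pic}-w_t]\le N(w^{\pic}-w_t)\le
\frac{\beta+\Delta}{(1-\gamma)^2}+2\gamma^t\Vmax .
\]

For $\pic\in\Pi_C^{all}$, Lemma~\ref{lem:stop} applied to $\pic$ and to $\pi_t$ now gives
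\[
v^{\pic}-v^{\pi_t}\le\frac{2\alpha}{(1-\gamma)^3}
+\frac{\beta+3\gamma^{K+1}\Vmax}{(1-\gamma)^2}+2\gamma^t\Vmax
+\frac{\Vmax\eps_\zeta}{1-\gamma}.
\]
The stated form follows from
$2\alpha+(\beta-2C\eps_\Pi)\le C(47\eps_n+3\sqrt{\eps_\Fcal}+5\Vmax\eps_\mu)$ and, for
$t\ge K$, from $3\gamma^{K+1}+2\gamma^t(1-\gamma)^2\le3\gamma^K$.
\end{proof}

\section{Justification of the convention on $\muhat$}\label{app:indep}

The following example shows that the bound, here or in \cite{liu}, can fail when
$\muhat$ depends on $D$. A state is a label in $\{x,y,z\}$ together with a tag in $[0,1]$,
drawn afresh and uniformly at every step. There are two actions, $\gamma=3/4$, and the
initial label is $x$. At $x$, action~1 pays $1/2$ and leads to $z$, while action~2 pays
$0$ and leads to $y$. At $y$ both actions pay $1$, at $z$ both pay $0$, and from either
the next label is $z$. All policies have the same action-value function $Q$, and we can
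take $\Vmax=U=1$.

Let $\mu$ be uniform, $b=1/6$ and $\Fcal=\{\bar r,Q\}$, and let $\Pi$ consist of the two
constant policies. Let $\muhat$ equal $\mu$, except that it vanishes at the $n$ sampled
next states. These form a null set, so the assumptions hold with
$\eps_\mu=\eps_\Fcal=\eps_\Pi=0$, and every stationary policy is a comparator with
$\eps_\zeta=0$. The bound therefore tends to $0$ as $n,K\to\infty$. However, every
regression target in \eqref{eq:eval} is the immediate reward. With probability tending to
one, $D$ contains action~2 at label $x$, and then the algorithm almost surely selects
$\bar r$ and action~1 in every round. Its loss is $3/4-1/2=1/4$.

\end{document}
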